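# Minimum Error Entropy Estimation for Log-Concave Conditional Distributions and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum error entropy (MEE) estimator is known when the conditional densities can be shifted so that their level sets are nested. In two or more dimensions, even Gaussian conditional densities generally lack this property. We study arbitrary log-concave conditional densities whose covariances satisfy a logarithmic moment condition, and obtain three results: (1) in the plane, a formula in the conditional covariances gives the minimum error entropy of each Rényi order $0<\alpha<2$ up to an additive constant depending only on $\alpha$, and one estimator attains this accuracy for all these orders; (2) in the plane, the conditional mean loses at most $\log(1+I_*)+O(1)$ in Shannon entropy, where $I_*$ is the least mutual information between error and observation, and this is sharp; (3) in dimension $n\ge2$, the loss is at most $\varepsilon I_*+O_{n,\varepsilon}(1)$ for every $\varepsilon>0$ and all such models if and only if the Kakeya conjecture, in its fixed-density form, holds in $\mathbb R^n$. By the theorem of Wang and Zahl, this bound holds for $n=3$.

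**Keywords:** entropy; minimum error entropy estimation; log-concave density; capacity; Kakeya conjecture

**MSC Codes:** 62B10; 94A17; 42B25

## 1. Introduction

The entropy of an estimation error measures the uncertainty that remains after estimation, and also the cost of encoding the residual. Minimizing it is a basic principle of information theoretic learning [1]. Let $X\in\mathbb R^n$ be unknown, let $Y\in\mathbb R^m$ be an observation with distribution $F$, and let $p(x|y)$ be the conditional probability density function (PDF). For a measurable estimator $g$, the error $X_g=X-g(Y)$ has PDF

$$p^g(x)=\int p(x+g(y)\,|\,y)\,dF(y).\tag{1}$$

Its Rényi entropy is $H_\alpha(X_g)=(1-\alpha)^{-1}\log\int(p^g)^\alpha$, and $H=H_1$ denotes Shannon entropy. The minimum error entropy (MEE) problem asks how small these quantities can be made, and by which $g$.

Weidemann and Stear [2] showed that the Shannon problem amounts to minimizing the mutual information $I(g)=I(X_g;Y)$. Janžura *et al.* [3], Otáhal [4], and Chen and Geman [5] proved, in increasing generality, that aligning the centers is optimal for rotation-invariant unimodal conditional PDFs. Chen and Principe [6] identified the underlying condition, *generalized uniform domination* (GUD): after suitable shifts, all the conditional PDFs share a most probable set of each volume. The rotation-invariant result was extended to Rényi entropy in [7], where the general case was left as a question. Symmetry alone does not suffice, as a counterexample in [4] shows. There are also bounds on the entropy of a given mixture in terms of pairwise overlaps [8].

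The GUD condition fails as soon as two Gaussian conditional PDFs have non-proportional covariances. In this work we assume only log-concavity and a logarithmic moment condition. We determine the minimum error entropy of every such planar model up to an additive constant, and construct an estimator achieving it. We find the sharp order of the loss of the conditional mean in the plane. Finally, we show that first-order optimality of the conditional mean in $\mathbb R^n$ is equivalent to a form of the Kakeya conjecture. The reason for this connection is that thin ellipsoids may occupy much less space after translation than when they are concentric.

The geometric part of the planar proof builds on the overlap method of Córdoba [9], whose sharpness was shown by Keich [10], and on the percolation method of Bateman and Katz [11]. The passage from percolation to capacity follows [12–14]. Capacity bounds for randomly placed planar tubes appear in [15–17]. In particular, [17] uses random shifts and an induction on a tree, and is the closest precedent for Proposition 1 below. That proposition is only a tool here, and we prove it in the form we need, with all lengths and all dilations at once.

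Section 2 gives the planar formula. Sections 3 and 4 treat the conditional mean in the plane and in higher dimensions, and Section 5 concludes.

## 2. MEE Estimation for Log-Concave Conditional Distributions

We begin with two definitions. Throughout, $c$ and $C$ are positive constants depending only on $n$ and on any indicated parameters, and $|A|$ is Lebesgue measure.

**Definition 1:** A model is *conditionally log-concave* (CLC) if every $p(\cdot|y)$ is log-concave and its covariance $\Sigma(y)$ satisfies
$$E\log\big(\|\Sigma(Y)\|+\|\Sigma(Y)^{-1}\|\big)<\infty.$$

Write $\mu(y)$ for the conditional mean, and put
$$Z=X-\mu(Y),\qquad v(y)=\det\Sigma(y)^{1/2},\qquad G(\Sigma,\Sigma')=\det(\Sigma+\Sigma')^{-1/2}.$$
Let $K_\Sigma=\Sigma^{1/2}B$, where $B$ is the open unit ball, and let $R$ be the least positive integer with $Z\in RK_{\Sigma(Y)}$.

We use three standard facts [18, Section 5]. A log-concave PDF with covariance $\Sigma$ is at most $C\det\Sigma^{-1/2}$. After standardization it has uniformly exponential tails. Convolution preserves log-concavity. Together with the Gaussian upper bound on entropy, these give

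$$E[R^s|Y]\le C_s,\qquad |H(X|Y=y)-\log v(y)|\le C,\tag{2}$$

$$\int p(x+b|y)\,p(x+b'|y')\,dx\le C\,G(\Sigma(y),\Sigma(y'))\quad\text{for all }b,b'.\tag{3}$$

In a CLC model, $H(X|Y)$ and $H(Z)$ are therefore finite, and $H(X_g)=H(X|Y)+I(g)$. We also use Gibbs' inequality: for integrable $Q\ge0$,

$$H(X_g)\le-E\log Q(X_g)+\log\int Q.\tag{4}$$

**Definition 2:** A *ranking* is a measurable function $\ell:\mathbb R^m\to\mathbb Z$. Its *potential* is
$$\Lambda(y)=\int_{\{\ell(y')\le\ell(y)\}}G(\Sigma(y),\Sigma(y'))\,dF(y').$$
The ranking is *balanced* if $2^{\ell(y)-1}\le\Lambda(y)\le2^{\ell(y)+1}$ for almost every $y$. For any ranking, put

$$M_\alpha=\frac1{1-\alpha}\log E\,\Lambda(Y)^{\alpha-1}\quad(\alpha\ne1),\qquad M_1=-E\log\Lambda(Y).\tag{5}$$

Since $\Lambda\le1/v$, these quantities are defined as extended real numbers.

**Theorem 1:** Every CLC model with $n=2$ has a balanced ranking. For any balanced ranking there is an estimator $g^*$ such that, for all $0<\alpha<2$ and all estimators $g$,

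$$H_\alpha(X_{g^*})-C_\alpha\le M_\alpha\le H_\alpha(X_g)+C_\alpha.\tag{6}$$

The constant depends only on $\alpha$. In particular,
$$\inf_gH(X-g(Y))=-E\log\Lambda(Y)+O(1).$$

**Remark 1:** The estimator $g^*$ takes the place of the dominant alignment of [6], at a bounded cost. For finite $Y$, the proof of Lemma 2 computes a balanced ranking by a greedy rule, similar to the one used for minimum entropy set cover [19].

The proof uses three lemmas and a covering proposition.

**Lemma 1:** In any dimension, the second inequality in (6) holds for every ranking, balanced or not.

*Proof of Lemma 1:* Let $f=p^g$, let $f_j$ be the part of (1) coming from $\{\ell=j\}$, and put $S_j=\sum_{i\le j}f_i$. By (3), the random variable $S=S_{\ell(Y)}(X_g)$ satisfies $E[S|Y]\le C\Lambda(Y)$.

For $1<\alpha<2$,
$$\int f^\alpha=\int\sum_j(S_j^\alpha-S_{j-1}^\alpha)\le\alpha\int\sum_jf_jS_j^{\alpha-1}=\alpha ES^{\alpha-1}\le\alpha E(C\Lambda)^{\alpha-1}.$$
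The last step is Jensen's inequality given $Y$. For $0<\alpha<1$, both inequalities are reversed.

For $\alpha=1$, we have pointwise
$$\sum_jf_j\log(f/S_j)\le\int_0^f\log(f/s)\,ds=f.$$
Hence $E\log f(X_g)\le1+E\log S\le C+E\log\Lambda$.

Q.E.D. (*Lemma 1*)

For the rest of this section, $n=2$.

**Lemma 2:** A balanced ranking exists.

*Proof of Lemma 2:* Partition the positive definite matrices into countably many Borel *types*, such that type $s$ lies in $\{\Sigma:\Sigma_s\le\Sigma\le2\Sigma_s\}$ for some $\Sigma_s$. Discard the types of probability zero. Let $w_s$ be the probability of type $s$, and put $G_{ss'}=G(\Sigma_s,\Sigma_{s'})$. On types $s,s'$, the kernel $G$ lies between $G_{ss'}/2$ and $G_{ss'}$.

Consider only the first $N$ types. Run downward through the integers $j$, starting from a sufficiently large value. At stage $j$, simultaneously give rank $j$ to every unranked $s$ with
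$$\sum_{s'\text{ unranked}}w_{s'}G_{ss'}\ge2^j.$$
A type of rank $j$ was not ranked at stage $j+1$. The resulting ranks therefore satisfy

$$2^{\ell_s}\le\sum_{s':\,\ell_{s'}\le\ell_s}w_{s'}G_{ss'}\le2^{\ell_s+1}.\tag{7}$$

The middle sum lies between $w_sG_{ss}$ and $\det\Sigma_s^{-1/2}$, so each $\ell_s$ stays in a finite set as $N\to\infty$. A diagonal subsequence and dominated convergence give (7) for all the types together. This ranking is balanced.

Q.E.D. (*Lemma 2*)

For measures on positive definite matrices, put $\langle\nu,\nu'\rangle=\iint G\,d\nu\,d\nu'$ and $\|\nu\|^2=\langle\nu,\nu\rangle$. The Cauchy–Schwarz inequality holds for this form, because $G/(2\pi)$ is the $L^2$ inner product of two centered Gaussian PDFs. The *capacity* of a set $\mathcal S$ of such matrices is
$$\operatorname{Cap}(\mathcal S)=\sup_\nu\frac{\nu(\mathcal S)^2}{\|\nu\|^2},$$
where $\nu\ge0$ is nonzero and finitely supported in $\mathcal S$. The empty set has capacity zero.

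**Lemma 3:** Let $\ell$ be balanced, and discard the exceptional null set. Put $\mathcal S_j=\{\Sigma(y):\ell(y)=j\}$ and $P_j=\Pr(\ell(Y)=j)$. For $0<\alpha<2$ and $j_0\le\infty$,

$$\sum_{j\le j_0}2^{\alpha j}\operatorname{Cap}(\mathcal S_j)\le C_\alpha\sum_{j\le j_0}2^{(\alpha-1)j}P_j.\tag{8}$$

*Proof of Lemma 3:* Let $\nu_i$ be the law of $\Sigma(Y)$ restricted to $\{\ell=i\}$. Balance gives $\|\nu_i\|^2\le2^{i+1}P_i$. For $\nu$ supported in $\mathcal S_j$, it also gives
$$2^{j-1}\nu(\mathcal S_j)\le\sum_{i\le j}\langle\nu,\nu_i\rangle\le\|\nu\|\sum_{i\le j}(2^{i+1}P_i)^{1/2}.$$
Therefore
$$\big(2^{\alpha j}\operatorname{Cap}(\mathcal S_j)\big)^{1/2}\le C\sum_{i\le j}2^{-(2-\alpha)(j-i)/2}\big(2^{(\alpha-1)i}P_i\big)^{1/2}.$$
Young's convolution inequality yields (8).

Q.E.D. (*Lemma 3*)

**Proposition 1:** If $\operatorname{Cap}(\mathcal S)<\infty$, there are a Borel map $\Sigma\mapsto b(\Sigma)\in\mathbb R^2$ and Borel sets $A_r$, $r=1,2,\dots$, such that

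$$b(\Sigma)+rK_\Sigma\subset A_r\quad(\Sigma\in\mathcal S),\qquad|A_r|\le Cr^9\operatorname{Cap}(\mathcal S).\tag{9}$$

*Proof of Proposition 1:*

*Step 1: Reduction to one length.* Let $L\ge W$ be the semiaxes of $K_\Sigma$, and let $\phi$ be the angle between the major axes of $K_\Sigma$ and $K_{\Sigma'}$. The function
$$d(\Sigma,\Sigma')=W/L+W'/L'+|\sin\phi|$$
satisfies the triangle inequality. From the identity
$$\det(\Sigma+\Sigma')=L^2W^2+L'^2W'^2+(L^2L'^2+W^2W'^2)\sin^2\phi+(L^2W'^2+W^2L'^2)\cos^2\phi$$
we obtain

$$G\le\frac3{LL'd}\ \text{ always},\qquad G\ge\frac1{3LL'd}\ \text{ if }\ \tfrac12\le L'/L\le2.\tag{10}$$

Let $\mathcal S^k$ be the part of $\mathcal S$ on which $2^{k-1}<L\le2^k$. We claim that

$$\sum_k\operatorname{Cap}(\mathcal S^k)\le144\operatorname{Cap}(\mathcal S).\tag{11}$$

For finitely many $k$, take nonempty finite sets $\mathcal T_k\subset\mathcal S^k$. Let $\nu_k\ge0$ maximize $2\nu(\mathcal T_k)-\|\nu\|^2$ among measures on $\mathcal T_k$. Then $\int G(\cdot,\Sigma')\,d\nu_k(\Sigma')=1$ on the support of $\nu_k$, and $\nu_k(\mathcal T_k)=\|\nu_k\|^2=\operatorname{Cap}(\mathcal T_k)$.

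Given $\Sigma\in\mathcal S^l$ with $l\ge k$, let $\Sigma^*$ minimize $d(\Sigma,\cdot)$ on this support. Every $\Sigma'$ in the support satisfies $d(\Sigma^*,\Sigma')\le2d(\Sigma,\Sigma')$. By (10),
$$G(\Sigma,\Sigma')\le36\cdot2^{k-l}G(\Sigma^*,\Sigma').$$
Hence $\langle\nu_l,\nu_k\rangle\le36\cdot2^{k-l}\operatorname{Cap}(\mathcal T_l)$, and so $\|\sum_k\nu_k\|^2\le144\sum_k\operatorname{Cap}(\mathcal T_k)$. This proves (11).

We may thus treat each $\mathcal S^k$ separately. After splitting the directions into four sectors, rotating and rescaling, we may assume that $1/2<L\le1$ and that every major axis has slope $\theta\in[0,1)$.

*Step 2: Random shifts.* Assign to $\Sigma$ the dyadic subinterval of $[0,1)$ that contains $\theta$ and has length in $[W,2W)$. Let $\mathcal D$ be the family of maximal assigned intervals; they are disjoint. For a dyadic interval $J$, let $\theta_J$ be its left endpoint and $J_0,J_1$ its left and right halves.

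Take independent variables $\xi_J$ with PDF $(1+|u|)^{-3}$, so that $E|\xi_J|=1$. For dyadic $D$, put
$$\beta_D=\sum_{D\subset J\subsetneq[0,1)}|J|\,\xi_J.$$
If the interval assigned to $\Sigma$ lies in $D\in\mathcal D$, set $b(\Sigma)=(0,\beta_D)$. The inclusion in (9) then holds with
$$A_r=\bigcup_{D\in\mathcal D}\big\{(t,u):|t|\le r,\ |u-\beta_D-\theta_Dt|\le3r|D|\big\}.$$
It suffices to prove

$$E|A_r|\le Cr^7\operatorname{Cap}(\mathcal S),\tag{12}$$

since some realization then satisfies $\sum_rr^{-9}|A_r|\le C\operatorname{Cap}(\mathcal S)$. By monotone convergence, we may assume that $\mathcal D$ is finite.

Put $\gamma_D=1$ for $D\in\mathcal D$, and $\gamma_J=0$ if $J$ meets no member of $\mathcal D$. If $J$ strictly contains a member, define
$$1-\gamma_J=(1-\gamma_{J_0}/2)(1-\gamma_{J_1}/2).$$
Fix $|t|\le r$. In the same three cases, define $U_D=[-3r,3r]$, $U_J=\emptyset$, and
$$U_J=V_0\cup V_1,\qquad V_i=\tfrac12(U_{J_i}+\xi_{J_i}+i\,t)\quad(i=0,1).$$
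The sets $V_0,V_1$ are independent, and $U_{[0,1)}$ is the section of $A_r$ at $t$. With $\kappa=2(20r)^6$, we prove by induction that

$$m_J:=E|U_J|\le\kappa\gamma_J,\qquad s_J:=E\int_{U_J}|u|\,du\le4r\kappa\gamma_J.\tag{13}$$

The first two cases are immediate. In the third, put $\bar\gamma=(\gamma_{J_0}+\gamma_{J_1})/2$, so that
$$\gamma_J=\bar\gamma-\gamma_{J_0}\gamma_{J_1}/4\ge3\bar\gamma/4.$$
Then
$$s_J\le\tfrac14\sum_i\big(s_{J_i}+(1+r)m_{J_i}\big)\le3r\kappa\bar\gamma\le4r\kappa\gamma_J.$$

Next, $m_J=(m_{J_0}+m_{J_1})/2-E|V_0\cap V_1|$. If $m_{J_i}\le\kappa\gamma_{J_i}/2$ for some $i$, then $m_J\le\kappa(\bar\gamma-\gamma_{J_i}/4)\le\kappa\gamma_J$. Otherwise, Markov's inequality gives, for both $i$,
$$E\big|U_{J_i}\cap[-16r,16r]\big|\ge\kappa\gamma_{J_i}/4.$$
Integrating over $\xi_{J_i}$, we get $\Pr(u\in V_i)\ge(20r)^{-3}\kappa\gamma_{J_i}/4$ for $|u|\le1$. By independence, $E|V_0\cap V_1|\ge\kappa\gamma_{J_0}\gamma_{J_1}/4$. This proves (13).

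Integration over $t$ now gives $E|A_r|\le Cr^7\gamma$, where $\gamma=\gamma_{[0,1)}$.

*Step 3: From percolation to capacity.* Retain each dyadic $J\subsetneq[0,1)$ independently with probability $1/2$. Say that $D\in\mathcal D$ *survives* if all such $J\supset D$ are retained. Let $w_D$ be the probability that $D$ is the leftmost survivor. Then $\sum_Dw_D=\gamma$.

Write $D\vee D'$ for the smallest dyadic interval containing $D$ and $D'$. Suppose that $D'$ equals $D$ or lies to its right. Given that $D$ is the leftmost survivor, $D'$ survives with probability $|D'|/|D\vee D'|$. Its unconditional survival probability is $|D'|$. Thus $\sum_{D\le D'}w_D/|D\vee D'|\le1$. With $w(J)=\sum_{D\subset J}w_D$, it follows that

$$\sum_J\frac{w(J)^2}{|J|}\le2\sum_{D,D'}\frac{w_Dw_{D'}}{|D\vee D'|}\le4\gamma.\tag{14}$$

Choose $\Sigma_D\in\mathcal S$ with assigned interval $D$, and let $\nu$ put mass $w_D$ at $\Sigma_D$. For two of these matrices, with slopes $\theta,\theta'$, let $h$ be the least dyadic length that is at least $\max(|D|,|D'|,|\theta-\theta'|)$. By (10), $G(\Sigma_D,\Sigma_{D'})\le C/h$. The dyadic intervals $J\supset D$ and $J'\supset D'$ of length $h$ are equal or adjacent.

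Using $2w(J)w(J')\le w(J)^2+w(J')^2$ and (14), we obtain $\|\nu\|^2\le C\gamma$. Since $\nu$ has mass $\gamma$, we conclude that $\gamma\le C\operatorname{Cap}(\mathcal S)$. This proves (12).

Q.E.D. (*Proposition 1*)

*Proof of Theorem 1:* By Lemmas 1 and 2, only the first inequality in (6) remains. Each $\mathcal S_j$ has finite capacity by Lemma 3. Let $b_j$ and $A_{j,r}$ be given by Proposition 1, and define

$$g^*(y)=\mu(y)-b_{\ell(y)}(\Sigma(y)).\tag{15}$$

This estimator does not depend on $\alpha$, and its error lies in $A_{\ell(Y),R}$. Put
$$Q=\sum_{j\le j_0}\sum_{r\ge1}2^{\alpha j}r^{-11}1_{A_{j,r}},\qquad T=\sum_{j\le j_0}2^{(\alpha-1)j}P_j.$$
By (8) and (9), $\int Q\le C_\alpha T$. Moreover, $Q(X_{g^*})\ge2^{\alpha\ell(Y)}R^{-11}$ when $\ell(Y)\le j_0$.

*Case 1: $\alpha=1$.* Take $j_0=\infty$, so that $T=1$. Then (2) and (4) give $H(X_{g^*})\le M_1+C$.

*Case 2: $1<\alpha<2$.* Take $j_0$ finite. By (2) and Hölder's inequality,
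$$c_\alpha T\le E\,Q(X_{g^*})^{(\alpha-1)/\alpha}\le\Big(\int(p^{g^*})^\alpha\Big)^{1/\alpha}(C_\alpha T)^{(\alpha-1)/\alpha}.$$
Thus $\int(p^{g^*})^\alpha\ge c_\alpha T$. Now let $j_0\to\infty$ and use balance.

*Case 3: $0<\alpha<1$.* Take $j_0=\infty$. We may assume $T<\infty$, since otherwise $M_\alpha=\infty$. By Hölder's inequality and (2),
$$\int(p^{g^*})^\alpha\le\big(E\,Q(X_{g^*})^{(\alpha-1)/\alpha}\big)^\alpha\Big(\int Q\Big)^{1-\alpha}\le C_\alpha T.$$
Balance again gives the required inequality.

Q.E.D. (*Theorem 1*)

**Example 1:** The ranking cannot be omitted. Let $Y$ be uniform on $\{1,\dots,N\}$, with $\Sigma(k)=4^k\,\mathrm{Id}$. For any strictly decreasing ranking, $N4^k\Lambda(k)\in[1/2,5/6]$. The ranking $\lfloor\log_2\Lambda\rfloor$ is then strictly decreasing too, and hence balanced. The minimum error entropy is therefore $E\log4^Y+\log N+O(1)$. A constant ranking gives $\Lambda(k)\asymp k4^{-k}/N$, and misses the term $\log N$.

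## 3. The Loss of the Conditional Mean in the Plane

From now on we consider Shannon entropy. Put
$$I_0=I(\mu),\qquad I_*=\inf_gI(g),\qquad\Delta=H(Z)-\inf_gH(X_g)=I_0-I_*.$$

In any dimension, define $\tau_g=-\log\big(v(Y)p^g(X_g)\big)$. By (2), $E\tau_g=I(g)+O(1)$. Also, $\tau_g+C$ dominates the information density $\log\big(p(X|Y)/p^g(X_g)\big)$, whose negative part has mean at most 1. Consequently,

$$E\tau_g^+\le I(g)+C.\tag{16}$$

**Theorem 2:** There is an absolute constant $C$ such that every CLC model with $n=2$ satisfies

$$\Delta\le\log(1+I_*)+C.\tag{17}$$

In particular, $\Delta\le\log\log N+C$ if $Y$ takes $N\ge3$ values. For every $N\ge3$, some conditionally Gaussian model with $N$ values attains both bounds up to an absolute additive constant.

*Proof of Theorem 2:* Let $f$ be the PDF of $Z$. Adjoin to the observation a conditionally independent copy of $Z$. This changes neither the conditional PDFs nor the error of an estimator $g(Y)$. We may therefore apply Lemma 1 to a ranking that depends on a pair distributed as $(Y,Z)$. Take
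$$\ell=\big\lfloor\log_2\big(R^6f(Z)\big)\big\rfloor.$$

Let $\nu_{j,r}$ be the law of $\Sigma(Y)$ restricted to $\{\ell=j,R=r\}$. The law of $Z$ restricted to this event has density at most $2^{j+1}r^{-6}$. If two independent pairs $(Y,Z)$ and $(Y',Z')$ both belong to the event, then
$$G(\Sigma(Y),\Sigma(Y'))\le\min\Big(\frac{r^2}{|\det(Z,Z')|},\frac1{v(Y)}\Big).$$
For the first bound, note that $(\Sigma(Y)+\Sigma(Y'))^{-1/2}$ maps both $Z$ and $Z'$ into $rB$.

By symmetry, we may restrict to $|Z'|\le|Z|$ at the cost of a factor 2. The set $\{z':|z'|\le|Z|,\ |\det(Z,z')|<s\}$ has area at most $4s$. Hence, with $a=2^{j+3}r^{-4}$,
$$\|\nu_{j,r}\|^2\le2E\Big[\int_0^{1/v(Y)}\min(1,a/u)\,du\,;\ \ell=j,\ R=r\Big].$$
The inner integral is at most $a\big(1+\log^+(1/(a\,v(Y)))\big)$, and $a\ge f(Z)$ on the event. Therefore
$$\|\nu_{j,r}\|^2\le2^{j+4}r^{-4}\Gamma_j,\qquad\Gamma_j=E[1+\tau_\mu^+;\ \ell=j].$$

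The triangle inequality gives $\|\sum_r\nu_{j,r}\|^2\le C2^j\Gamma_j$. By Cauchy–Schwarz and (16),
$$E[2^{-\ell}\Lambda]\le C\sum_j\sum_{i\le j}2^{(i-j)/2}(\Gamma_i\Gamma_j)^{1/2}\le C\sum_j\Gamma_j\le C(1+I_0).$$
Lemma 1, Jensen's inequality and (2) now yield, for every $g$,
$$H(X_g)\ge-E\log2^\ell-\log E[2^{-\ell}\Lambda]-C\ge H(Z)-\log(1+I_0)-C.$$
Thus $\Delta\le\log(1+I_0)+C$. This implies $I_0\le2I_*+C$, and (17) follows. If $Y$ takes $N$ values, then $I_*\le\log N$. The next example proves sharpness.

Q.E.D. (*Theorem 2*)

**Example 2:** Let $Y$ be uniform on $\{1,\dots,N\}$. Given $Y=k$, let $X$ be centered Gaussian, with standard deviation 1 in direction $\pi k/N$ and $1/N$ in the perpendicular direction.

For a constant ranking, $\Lambda$ is constant by symmetry, and (10) gives $\Lambda\asymp\log N$. A suitable constant ranking is therefore balanced, and Theorem 1 gives
$$\inf_gH(X_g)=-\log\log N+O(1).$$
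On the other hand, at a point $x$ with polar angle $\phi$, the PDF of $Z$ is at most
$$\sum_k\exp\big(-N^2|x|^2\sin^2(\phi-\pi k/N)/2\big)\le C(1+1/|x|).$$
Since $|Z|$ dominates the modulus of a standard normal variable, $H(Z)\ge-C$. Hence $\Delta\ge\log\log N-C$, while $I_*\le\log N$.

## 4. The Conditional Mean and the Kakeya Conjecture

A *$\delta$-tube* is a cylinder of length 1 and radius $\delta$. Let $\sigma$ be the uniform probability measure on the unit sphere.

**Definition 3:** The *fixed-density Kakeya conjecture* $(\mathrm K_n)$ is the following assertion. For all $\lambda,\varepsilon\in(0,1)$, there is $C_{\lambda,\varepsilon}$ such that for every measurable $A\subset\mathbb R^n$ and $0<\delta\le1$,

$$\sigma\big\{\theta:\text{some $\delta$-tube $T$ of direction $\theta$ has }|A\cap T|>\lambda|T|\big\}\le C_{\lambda,\varepsilon}\,\delta^{-\varepsilon}|A|.\tag{18}$$

**Remark 2:** This is the Kakeya maximal conjecture for indicator functions, with no requirement on the dependence on $\lambda$. It implies that Kakeya sets in $\mathbb R^n$ have Minkowski dimension $n$.

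**Theorem 3:** For each $n\ge2$, the following are equivalent:

(a) $(\mathrm K_n)$ holds.

(b) For every $\varepsilon>0$, there is $C_\varepsilon$ such that $\Delta\le\varepsilon I_*+C_\varepsilon$ in every CLC model in $\mathbb R^n$.

(c) The assertion in (b) holds for conditionally Gaussian CLC models.

The constant in (b) may not depend on the condition numbers of the covariances. The following lemma removes that dependence.

**Lemma 4:** Assume $(\mathrm K_n)$. Let $0<|A|<\infty$, $N\ge2$ and $\lambda,\varepsilon\in(0,1)$. Let $\mathcal F$ be a family of centered open ellipsoids. Suppose that each $K\in\mathcal F$ has $|K|\ge|A|/N$, and has a translate $\widetilde K$ with $|A\cap\widetilde K|\ge\lambda|K|$. Then
$$\Big|\bigcup_{K\in\mathcal F}K\Big|\le C_{\lambda,\varepsilon}N^\varepsilon|A|.$$

*Proof of Lemma 4:* Constants may depend on $\lambda$. We use the metric
$$\rho(K,K')=\min\{s\ge0:e^{-s}K\subset K'\subset e^sK\}.$$

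*Step 1: Families of bounded diameter.* We first show that if $\mathcal F$ lies in a $\rho$-ball of radius $s$, then for every $\eta>0$,

$$\Big|\bigcup\mathcal F\Big|\le C_\eta e^{\eta s}|A|.\tag{19}$$

After a linear map, $\delta B\subset K\subset B$ for all $K\in\mathcal F$, where $\delta=e^{-2s}$. In particular, $|\delta B|\le|A|/\lambda$.

Let $z\in K$ satisfy $h\le|z|<2h$, where $h\in\{\delta,2\delta,4\delta,\dots\}$. The cylinder $T$ with axis $[0,hz/|z|]$ and radius $\delta$ lies in $2K$. If $\widetilde K=K+b$, then
$$\int_{b+3K}|A\cap(T+x)|\,dx\ge|T|\,|A\cap\widetilde K|.$$
So $A$ has density at least $3^{-n}\lambda$ in a translate of $T$. By (18), rescaled to length $h$, all such points $z$ lie in a set of volume at most $C_\eta(h/\delta)^{\eta/2}|A|$. Summing over $h\le1$ proves (19).

*Step 2: Reduction to a finite family.* Normalize $|A|=1$, so that $1/N\le|K|\le1/\lambda$ for $K\in\mathcal F$. If a linear map takes $K$ to $B$ and $K'$ to an ellipsoid with semiaxes $t_i$, then any translates of the two images meet in volume at most $2^n\prod_i\min(1,t_i)$. Since $\rho(K,K')=\max_i|\log t_i|$, this gives

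$$|\widetilde K\cap\widetilde K'|\le C(|K||K'|)^{1/2}e^{-\rho(K,K')/2}\le Ce^{-\rho(K,K')/2}.\tag{20}$$

Suppose that $q$ members are pairwise at distance at least $C_1\log N$. Choose a subset of measure $\lambda/N$ in each of the sets $A\cap\widetilde K$. Cauchy–Schwarz on $A$ and (20) give
$$(q\lambda/N)^2\le q\lambda/N+Cq^2N^{-C_1/2}.$$
For large $C_1$, this forces $q\le2N/\lambda$.

A $\rho$-ball of radius $s$ contains at most $e^{C(1+s)}$ points that are 1-separated. Indeed, move its center to $B$. The corresponding matrices then have eigenvalues in $[e^{-2s},e^{2s}]$, and two of them are at distance less than 1 if their entries differ by at most $e^{-2s}/n$.

Hence a maximal 1-separated subfamily of $\mathcal F$ has at most $P=N^{C_2}$ members. Its union, dilated by $e$, contains $\bigcup\mathcal F$. We replace $\mathcal F$ by this subfamily.

*Step 3: Clustering.* Join two members by an edge if their distance is at most $C_3\log N$. By (20), we can choose $C_3$ so that non-adjacent members satisfy $|\widetilde K\cap\widetilde K'|\le\lambda/(2NP)$. Partition $\bigcup\mathcal F$ into measurable pieces, one inside each member, and let the weight $w$ of a member be the volume of its piece.

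We use ball growing, as in [20]. Put $k=\lceil2C_2/\varepsilon\rceil$, and let $\mathcal B_i$ be the graph ball of radius $i$ about a heaviest member. Since $w(\mathcal B_k)\le Pw(\mathcal B_0)$, some $i<k$ satisfies
$$w(\mathcal B_{i+1})\le N^{\varepsilon/2}w(\mathcal B_i).$$
Keep $\mathcal B_i$ as a cluster, delete $\mathcal B_{i+1}$, and repeat in the remaining graph. No edge joins different clusters, and the clusters together have weight at least $N^{-\varepsilon/2}|\bigcup\mathcal F|$.

For a cluster $\mathcal C$, let $A_{\mathcal C}$ consist of the points of $A$ that lie in some $\widetilde K$ from $\mathcal C$ and in none from another cluster. These sets are disjoint, and $|A_{\mathcal C}\cap\widetilde K|\ge\lambda|K|/2$ for $K\in\mathcal C$.

Apply (19) to $A_{\mathcal C}$, with $s=kC_3\log N$ and $\eta=\varepsilon/(2kC_3)$. This gives $w(\mathcal C)\le C_\varepsilon N^{\varepsilon/2}|A_{\mathcal C}|$. Summing over the clusters finishes the proof.

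Q.E.D. (*Lemma 4*)

*Proof of Theorem 3:* Clearly (b) implies (c).

*(a) implies (b).* Fix $0<\varepsilon<1/2$ and an estimator $g$ with $I(g)<\infty$. Let $u(y)$ be the least nonnegative integer $u$ with $\Pr(\tau_g\le u\,|\,Y=y)\ge\varepsilon$. Then $E[\tau_g^+|Y]\ge(1-\varepsilon)(u(Y)-1)$, so (16) gives

$$Eu(Y)\le\frac{I(g)}{1-\varepsilon}+C.\tag{21}$$

Put $j(y)=u(y)+\lceil\log v(y)\rceil$ and $A_j=\{p^g\ge e^{-j}\}$. Since $p^g$ is a PDF,
$$|A_j|\le e^j,\qquad\sum_je^{-j}|A_j|\le2.$$

Given $Y=y$, the error lies in $A_{j(y)}$ with probability at least $\varepsilon$. By Chebyshev's inequality, $Z\notin r_0K_{\Sigma(y)}$ has conditional probability at most $\varepsilon/2$, where $r_0=(2n/\varepsilon)^{1/2}$. Since $p(\cdot|y)\le C/v(y)$, the set $A_{j(y)}$ has density at least $c_\varepsilon$ in a translate of $r_0K_{\Sigma(y)}$. Moreover,
$$|r_0K_{\Sigma(y)}|\ge c\,e^{-u(y)}|A_{j(y)}|.$$

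Let $B_{j,u}$ be the union of the centered ellipsoids $K_{\Sigma(y)}$ with $j(y)=j$ and $u(y)=u$. It is open, and Lemma 4 gives $|B_{j,u}|\le C_\varepsilon e^{\varepsilon u}|A_j|$. Therefore
$$Q=\sum_{j\in\mathbb Z}\sum_{u\ge0}\sum_{r\ge1}e^{-j-2\varepsilon u}\,r^{-n-2}\,1_{rB_{j,u}}$$
has integral at most $C_\varepsilon$. Since $Z\in RB_{j(Y),u(Y)}$, (2) and (4) yield
$$H(Z)\le E[j(Y)+2\varepsilon u(Y)]+C_\varepsilon\le H(X|Y)+(1+2\varepsilon)Eu(Y)+C_\varepsilon.$$
By (21), $I_0\le\frac{1+2\varepsilon}{1-\varepsilon}I(g)+C_\varepsilon$. Taking the infimum over $g$ proves (b).

*(c) implies (a).* Fix $\lambda$, on which constants may depend. Let $s>0$ be the left side of (18). We first enlarge the set of directions by the standard device of random rotations. Some union $A'$ of $\lceil1/s\rceil$ rotated copies of $A$ has a corresponding direction set $\Omega$ with $\sigma(\Omega)\ge1/2$.

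Put $A''=(A'+\mathbb Z^n)\cap[-3,3]^n$, so that $|A''|\le C|A|/s$. It suffices to show that $|A''|\ge c_\eta\delta^\eta$ for every $\eta>0$. We may assume $|A''|\le1$.

For each $\theta\in\Omega$, there is a tube of direction $\theta$, centered at some $b(\theta)\in[0,1]^n$, in which $A''$ has density greater than $\lambda$. Because the inequality is strict, we may take $b(\theta)$ rational, and hence choose it measurably.

Let $Y$ be uniform on $\Omega$, and put $X=\xi Y+\delta\zeta$. Here $\xi\in\mathbb R$ and $\zeta\in\mathbb R^n$ are standard Gaussian, and $Y,\xi,\zeta$ are independent. Then $\mu=0$ and
$$I_*\le I_0\le(n-1)\log(1/\delta)+C.$$
The PDF of $\xi Y$ is at most $C|x|^{1-n}$, so $H(X)\ge H(\xi Y)\ge-C$.

Now take $g=-b$. The conditional PDF of its error is at least $c\delta^{1-n}$ on the chosen tube, so $\Pr(X_g\in A'')\ge c$. The error also has bounded second moment. Apply (4), with $Q$ the sum of $1_{A''}/|A''|$ and the standard Gaussian PDF. We obtain $H(X_g)\le c\log|A''|+C$.

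Hence (c) gives
$$c\log(1/|A''|)\le\Delta+C\le\varepsilon(n-1)\log(1/\delta)+C_\varepsilon.$$
Since $c$ does not depend on $\varepsilon$, (18) follows.

Q.E.D. (*Theorem 3*)

**Corollary 1:** For every $\varepsilon>0$, all CLC models in $\mathbb R^3$ satisfy $\Delta\le\varepsilon I_*+C_\varepsilon$.

*Proof:* Wang and Zahl [21, Theorem 1.2] proved the following. For each $\varepsilon>0$ there is $q$ such that, for small $\delta$, every family of $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions satisfies
$$\Big|\bigcup_TS_T\Big|\ge\delta^\varepsilon\lambda^q\sum_T|T|,$$
whenever $S_T\subset T$ are measurable and $|S_T|\ge\lambda|T|$. Their tubes are neighborhoods of unit segments, which affects only constants.

Let $s$ be the left side of (18). Replace $A$ by $(A+\frac1{10}\mathbb Z^3)\cap B$, which has volume at most $C|A|$. Translate the tubes by lattice vectors so that they lie in $B$, and select at least $cs\delta^{-2}$ of them with $\delta$-separated directions. The quoted theorem gives (18) for small $\delta$. For the remaining $\delta$, (18) is trivial, because $s>0$ forces $|A|\ge c\lambda\delta^2$. Theorem 3 now applies.

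Q.E.D. (*Corollary 1*)

## 5. Conclusion

For conditionally log-concave models with a logarithmic moment, the planar MEE problem has a solution that is accurate up to an additive constant, for each Rényi order $0<\alpha<2$. The value is given by (5) with a balanced ranking, and the estimator by (15). In Shannon entropy, the conditional mean can be worse by an unbounded amount, and its sharp worst-case loss is $\log(1+I_*)+O(1)$.

In every dimension $n\ge2$, first-order optimality of the conditional mean for these models is equivalent to the fixed-density Kakeya conjecture. It holds in dimensions two and three. For $n\ge4$ we prove only the equivalence. The Hausdorff dimension form of the conjecture in $\mathbb R^4$ has been announced in [22], but we do not deduce $(\mathrm K_4)$ from it.
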